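# A Characterization of the Biases for Macro-operator Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Formal accounts of macro-operator learning give conditions, such as serial decomposability, under which learning is guaranteed to pay off. They leave open which other conditions would do, and how a learner can find the one that applies. This paper answers both questions for domains with one goal state and opaque reversible operators, when cost is measured in operator executions, teacher calls, memory and solution length. We allow a bias to be any group of permitted operators. A bias supports learning at polynomial cost if and only if it has a generalized serial decomposition, or equivalently, has no large alternating composition factor. Under every other bias, no small body of knowledge yields a fast problem solver, however that knowledge is acquired. Moreover, the learner need not be told the bias: one algorithm is polynomially optimal for all biases with short descriptions. Finally, under any problem distribution, if some method achieves subexponential cost, then so does caching followed by serial decomposition.

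## 1 Introduction

A macro-operator learner stores operator sequences so that later problems can be solved with less search. The stored knowledge can be so large or so expensive to use that nothing is gained, which is known as the utility problem [Minton, 1990]. Tadepalli [1991] proved that two biases avoid it: a sparse solution space, and the serial decomposability of Korf [1985]. He proposed looking for further biases and building a separate learner for each kind of structure.

Two questions stand in the way of this program. First, its conditions are only sufficient. Concept learning has a dimension that says exactly which classes can be learned from few examples, and macro-operator learning has had no counterpart. Second, the structure must be handed to the learner. Even Eight Puzzle ceases to be serially decomposable when its features are chosen differently.

This paper settles both questions for reversible domains with a single goal. We attach to each bias a number, its *serial dimension*, and prove three results.

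1. The serial dimension determines the cost of learning up to a polynomial. The lower bound holds for every form of learned knowledge, even after unlimited training.
2. A single learner attains this cost without knowing the bias, with an overhead polynomial in the length of the bias's description. In particular, it learns every domain that is serially decomposable in some unknown, succinctly described representation.
3. For an arbitrary problem distribution, caching followed by a generalized macro table achieves subexponential cost whenever anything does.

Like the characterization of concept learning by dimension, these results concern information. We charge for every operator execution and every stored bit, but not for internal computation.

Section 2 sets out the model. Sections 3 and 4 give learners for known and unknown biases. Section 5 proves the lower bound, and Section 6 derives the characterization. Section 7 discusses limitations and earlier work, and Section 8 concludes.

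## 2 Problem Solving with Opaque Operators

A *domain* consists of a set $S$ of $n$-bit states, a goal $g\in S$, and at most $2^n$ operators. We assume $n\ge5$, and $\log$ is to base 2. Each operator is a permutation of $S$ and is supplied together with its inverse. A *macro* is a sequence of operators, and $sa$ is the result of applying the macro $a$ to the state $s$. If $sa=g$, then $a$ *solves* $s$. The domain has *radius* at most $L$ if every solvable state has a solution of length at most $L$.

The operators are opaque. A program finds out what an operator does by *executing* it on a state of the program's choice.

**Definition 1** *A* bias *is a group $\Gamma$ of permutations of $S$. A domain* obeys *$\Gamma$ if all its operators belong to $\Gamma$.*

Any property of reversible operators that is inherited by macros defines a bias. Examples are serial decomposability, linearity, and the preservation of any given relations among states. We write $g\Gamma$ for the orbit of the goal and $\Gamma_g$ for its stabilizer.

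An *interpreter* is a possibly randomized procedure that takes a knowledge string and a problem, executes some operators, and outputs a macro. Its *error* under a distribution $P$ on $g\Gamma$ is the probability of drawing a solvable problem and not solving it.

**Definition 2** *The pair $(\Gamma,P)$ has* solvers of cost $C$ and error $\epsilon$ at radius $L$ *if there is an interpreter, which may depend on $\Gamma$ and $P$, such that*

1. *it makes at most $C$ executions per problem and outputs at most $C$ operators, and*
2. *for every domain of radius at most $L$ that obeys $\Gamma$, some knowledge string of $C$ bits gives it error at most $\epsilon$.*

A *learner* has to find such a string. It sees problems drawn from $P$ conditioned on being solvable, and must reach error $\epsilon$ with probability $1-\delta$. Its cost is the number of problems, teacher calls and executions it uses, plus the cost of the solver it produces. We consider both protocols discussed in [Tadepalli, 1991].

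- With *queries*, the learner may hand any solvable state to a teacher, who returns an arbitrary solution of length at most $L$.
- With *examples*, there are no queries. Each problem comes with the solution produced by a target solver from a known hypothesis space.

Our query learners work on-line, and we bound the number of problems on which they fail. Stochastic testing [Angluin, 1988; Tadepalli, 1991] turns such a bound into a learner for every $P$, with overhead polynomial in $1/\epsilon$ and $1/\delta$.

## 3 Layered Parsing

This section extends macro tables to every bias. A feature may now take exponentially many values. What matters is the number of ways in which a macro can permute them.

A *layering* of $\Gamma$ is a chain of subgroups
$$\Gamma=\Gamma_0\ge\Gamma_1\ge\dots\ge\Gamma_n=\Gamma_g .$$
Repetitions are allowed. A strict chain has at most $n$ steps, so fixing the length loses nothing. The sets $B_i=g\Gamma_i$ are the *subgoals*, and $B_n=\{g\}$. Since $\Gamma_i$ contains $\Gamma_g$, we have the following fact.

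> (∗) An element $a\in\Gamma$ maps $B_i$ onto itself if $a\in\Gamma_i$, and onto a disjoint set otherwise. In particular, if $a$ solves $s$, then $a\in\Gamma_i$ exactly when $s\in B_i$.

The translates of $B_i$ under $\Gamma_{i-1}$ partition $B_{i-1}$. Define the *feature* $\varphi_i(s)$ to be the translate containing $s$ if $s\in B_{i-1}$, and a special value $\bot$ otherwise. Put $\omega_i=\varphi_i(g)$, so that $s\in B_i$ exactly when $\varphi_i(s)=\omega_i$. Each $a\in\Gamma_{i-1}$ induces a permutation $\bar a$ of the feature values, its *effect*, with
$$\varphi_i(sa)=\varphi_i(s)\,\bar a\qquad\text{for all } s\in S .$$
Let $G_i$ be the group of these effects.

**Definition 3** *The* serial dimension *$d(\Gamma)$ is the least positive integer $d$ such that some layering has $|G_i|\le 2^d$ for all $i$.*

For example, let $\Gamma$ consist of all serially decomposable permutations of vectors whose features take at most $q$ values. Fixing the features in order shows that $d(\Gamma)\le\lceil\log q!\rceil$. Eight Puzzle obeys such a bias if we give it one operator for each pair of adjacent cells, which exchanges their contents when one of them is blank.

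Next, let the state be a sequence of binary registers. Suppose each operator applies to each register an invertible affine map whose coefficients are arbitrary functions of the earlier registers. Then $d(\Gamma)\le n^2+n$. Here an ordinary macro table and a description of the operators can both be exponentially large.

Layered Parsing, shown in Table 1, keeps one list of macros for each layer. A *word over a list* is a product of *letters*, each of which is a macro in the list or the inverse of one. A *subproduct* of $a_1,\dots,a_k$ is a word $a_1^{e_1}\cdots a_k^{e_k}$ with each $e_j\in\{0,1\}$. Throughout the paper, ties are broken in a fixed way.

```
Solve(s):
  x := s
  For i := 1 to n
    Using the stored effects, look for a word w over list i, of at
      most 2d letters, whose effect takes φ_i(x) to ω_i.
    If there is none, fail at (i, x).
    Execute w;  x := xw
  Output the concatenation of the words w.

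On failure at (i, x):
  Ask the teacher for a solution a of x.
  Determine the effect of a in G_i, and append a to list i.
```
Table 1: Layered Parsing.

**Theorem 4** *Let $d=d(\Gamma)$, and consider domains of radius at most $L$ that obey $\Gamma$.*

*(a) With any teacher and any sequence of solvable problems, Layered Parsing fails at most $nd$ times. Each run makes at most $2ndL$ executions, and each failure costs one query and at most $dL$ more executions.*

*(b) There is a hypothesis space that contains a complete solver for each such domain and is learnable from examples at cost polynomial in $n,d,L,1/\epsilon,1/\delta$.*

**Proof:** (a) At layer $i$ the current state lies in $B_{i-1}$, so by (∗) the teacher's macro $a$ lies in $\Gamma_{i-1}$. Choose states greedily, each at least halving the subgroup of $G_i$ that fixes the feature values chosen so far. After at most $d$ choices this subgroup is trivial. Executing $a$ on these states determines $\bar a$.

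We claim that the subproducts of each list have distinct effects. Suppose this holds before $a$ is appended but not afterwards. Then $\bar c\,\bar a=\bar c'$ for old subproducts $c$ and $c'$. The old list has at most $d$ macros, so $c^{-1}c'$ has at most $2d$ letters. It has the same effect as $a$, and the solver would not have failed. This proves the claim, and so no list exceeds $d$ macros.

(b) Let $\mathcal H$ consist of the solvers of Table 1 with at most $d$ macros of length at most $L$ in each list, each labeled with an element of $G_i$. Then $\log|\mathcal H|$ is polynomial. Cycling through the solvable states until no failure occurs shows, by (a), that $\mathcal H$ contains a complete solver.

A solver in $\mathcal H$ executes nothing but its own output. So once an example's solution has been executed, the learner can tell which members of $\mathcal H$ would have produced it. It outputs any member consistent with $\epsilon^{-1}\ln(|\mathcal H|/\delta)$ examples, which suffices by [Blumer *et al.*, 1987]. •

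## 4 Consensus Parsing

We now withhold the bias. The learner has only a finite set $\mathcal C$ of *candidates*, each a bias with a layering in which $|G_i|\le2^d$. We want a cost polynomial in $\log|\mathcal C|$. Trying the candidates one at a time is too slow, because the evidence against one may say nothing about the others. Consensus Parsing instead looks for macros that serve nearly all candidates at once.

A superscript $h$ marks the objects that belong to candidate $h$. Put
$$p=2n(n+1)d,\qquad K=np,\qquad \eta=\frac1{8n^2},\qquad \gamma=\frac{\eta}{16Kp^2}.$$

The learner keeps a *record* of the executions and teacher's answers from its failed runs and their repairs. A candidate is *refuted* if no domain obeying it agrees with the record.

Learning proceeds in *epochs*. At the start of an epoch, the unrefuted candidates receive equal weights $\mu$ summing to 1. They all enter the *active set* $A$, and nothing is stored for any layer. The epoch ends as soon as weight at least $\gamma$ has been refuted. The learner halts if no candidate is left.

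Each epoch also fixes a set $R_i$ of *probe* states for each layer. Call a state $y$ *open* for $h$ if some element of $G_i^h$ fixes $\varphi_i^h(x)$ for all $x\in R_i$ but moves $\varphi_i^h(y)$. Starting from the empty set, add to $R_i$ any state that is open for weight at least $\gamma$, until none remains. Each addition lowers the average logarithm of the order of the fixing subgroup by at least $\gamma$. Hence $|R_i|\le d/\gamma$.

Every macro $a$ in list $i$ carries a guessed effect $a^h\in G_i^h$ for each active $h$, and these extend to effects $w^h$ of words. For a letter $b$ of list $i$, an outcome $yb=y'$ is a *surprise* if the active candidates with $\varphi_i^h(y')\ne\varphi_i^h(y)\,b^h$ weigh more than $2\gamma$. Table 2 gives the algorithm.

```
Solve(s):
  x := s;  A' := A
  For i := 0 to n
    If i > 0
      Look for a word w over list i, of at most 2K letters, such that
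        the h in A' with φ_i^h(x) w^h ≠ ω_i^h weigh at most η.
      If there is none, fail as STUCK.
      Execute w;  x := xw
    Λ := {h in A' : x is not in B_i^h};  A' := A' − Λ
    If Λ weighs at least 2γ, fail as SPLIT.
  Output the concatenation of the words w.

On failure at layer i in state x:
  Ask the teacher for a solution a of x;  A := A'
  If STUCK
    Execute a and its inverse on every state of R_i.
    For each h in A, choose a^h in G_i^h that agrees with these
      executions and with xa = g.  If there is none, remove h from A.
    Append a to list i.
    If every conceivable outcome of a, or of its inverse, on some
      state would be a surprise, perform that execution.
  If SPLIT
    Empty all lists, and store (a, Λ) as a witness for layer i.
    If layer i has n+1 witnesses, run the test of Lemma 6.
```
Table 2: Consensus Parsing. A repair stops as soon as the epoch ends.

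**Lemma 5** *A recorded surprise ends the epoch.*

**Proof:** Let $b=a^{\pm1}$ be the letter and $y$ the state. Suppose $h$ is active and some domain obeying $h$ agrees with the record. The macro $a$ solves a state of $B_{i-1}^h$, so by (∗) the letter $b$ has an effect in $G^h_i$ in that domain. This effect agrees with $b^h$ on the probes. It therefore agrees on $\varphi_i^h(y)$ unless $y$ is open for $h$. The candidates for which $y$ is open weigh less than $\gamma$, so weight more than $\gamma$ is refuted. •

The same argument shows that a candidate removed for lack of a suitable $a^h$ is refuted. A split at layer 0 also ends the epoch, since the teacher's solution refutes all of $\Lambda$. The next two lemmas bound the other failures. Both use the fact that there are only $2^n$ states.

**Lemma 6** *Given $n+1$ witnesses for one layer, the learner can end the epoch with an expected $2(n+1)L$ executions at most.*

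**Proof:** Let $(a_1,\Lambda_1),\dots,(a_{n+1},\Lambda_{n+1})$ be the witnesses for layer $i$, in order. A candidate $h\in\Lambda_j$ survived the earlier splits. So by (∗), in any domain that obeys $h$ and agrees with the record, $a_1,\dots,a_{j-1}\in\Gamma_i^h$ and $a_j\notin\Gamma_i^h$.

Choose random bits $e_1,\dots,e_{n+1}$, put $y_0=g$, and compute $y_j=y_{j-1}a_j^{e_j}$. Every $h\in\Lambda_j$ predicts that $y_j\in B_i^h$ exactly when $e_j=0$. Say that the bits *conform* if, for every $j$, more than half the weight of $\Lambda_j$ predicts correctly.

For conforming bits, $y_j$ determines $e_j$ by majority vote. It then determines $y_{j-1}$, because $a_j$ is a permutation. Thus $y_{n+1}$ determines all the bits, and at most $2^n$ of the $2^{n+1}$ choices conform. The learner repeats the trial until the bits do not conform, and records only that trial. It refutes at least half of some $\Lambda_j$, which is weight at least $\gamma$. •

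**Lemma 7** *No list reaches length $K$ without ending the epoch. From one emptying of the lists to the next, stuck failures remove weight at most $\eta/2$ from $A$.*

**Proof:** Up to the moment when some list first reaches length $K$, there are at most $nK$ stuck failures. Each removes weight less than $2n\gamma$ apart from refuted candidates, and these weigh less than $\gamma$ in all. The total is at most $(2n^2K+1)\gamma\le\eta/2$. So it suffices to prove the first statement.

Suppose list $i$ becomes $a_1,\dots,a_K$ and the epoch continues. We drop the subscript $i$ and consider only candidates that are still active. Two facts hold.

First, every letter has an unsurprising outcome on every state. This was checked when its macro was added, and $A$ has only shrunk since. Following such outcomes from $g$ assigns to each word $w$ a state $y(w)$ such that
$$\varphi^h(y(w))=\omega^hw^h\quad\text{except for weight at most }2\gamma|w|. \tag{1}$$
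Second, $a_j$ was added because the solver was stuck at a state with feature values $\omega^h(a_j^h)^{-1}$. Hence, for every word $w$ of at most $2K$ letters over $a_1,\dots,a_{j-1}$,
$$(a_j^{-1}w)^h\text{ moves }\omega^h\text{ for weight at least }\eta/2. \tag{2}$$

We construct words $v_r$ and $u_r$ for $r=1,\dots,p$. Since $2^K>2^{n(r-1)}$, there are distinct subproducts $c,c'$ of the list with $y(v_lc)=y(v_lc')$ for all $l<r$. Let $j$ be the last position at which they differ, and name them so that $c=c_0a_jt$ and $c'=c_0't$. Put
$$v_r=(c_0')^{-1},\qquad u_r=a_j^{-1}c_0^{-1}c_0',\qquad z_r=c'c^{-1}.$$
Then $u_r=v_rz_rv_r^{-1}$ after cancellation.

By (1), for each $l<r$, the effect $z_r^h$ fixes $\omega^hv_l^h$ except for weight at most $8K\gamma$. Let $E$ be the union of these exceptions over all pairs $l<r$. Its weight is at most $4Kp^2\gamma=\eta/4$. Let $A_r$ be the set of $h\notin E$ for which $u_r^h$ moves $\omega^h$. By (2), $\mu(A_r)\ge\eta/4$.

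If $h\in A_r$, then $z_r^h$ fixes $\omega^hv_1^h,\dots,\omega^hv_{r-1}^h$ and moves $\omega^hv_r^h$. The chain of pointwise stabilizers of these values therefore drops strictly at step $r$. Since $|G^h|\le2^d$, each $h$ lies in at most $d$ of the sets $A_r$. For a random set $J$ of $n+1$ indices, it follows that
$$\mathbb E\sum_{r\ne r'\in J}\frac{\mu(A_r\cap A_{r'})}{\mu(A_r)}\le n(n+1)\frac{d-1}{p-1}\le\frac12 .$$
Fix a $J$ for which the sum is at most $1/2$. Then each $A_r$ with $r\in J$ has a part of weight at least $\eta/8$ that lies in no other $A_{r'}$ with $r'\in J$.

For $h$ in that part, a subproduct of the words $(u_{r'})_{r'\in J}$ moves $\omega^h$ exactly when it includes $u_r$. Any two of these $2^{n+1}$ subproducts therefore take $\omega^h$ to different values for weight at least $\eta/8$. Each has at most $2K(n+1)$ letters, and $8K(n+1)\gamma<\eta/8$. By (1), their states $y(\cdot)$ are all distinct, which contradicts $|S|\le2^n$. •

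**Theorem 8** *For any domain, any teacher and any sequence of solvable problems, Consensus Parsing fails $O(n^{15}d^4\log 2|\mathcal C|)$ times, and every run that does not fail outputs a solution. Its memory, its solution lengths, and its expected executions per problem are polynomial in $n,d,L,\log|\mathcal C|$. If the domain obeys some candidate, it never halts.*

**Proof:** By Lemma 6, at most $n^2$ splits in an epoch fail to end it. By Lemma 7, an epoch then has $O(n^3K)$ failures. Each epoch refutes a fraction $\gamma$ of the remaining candidates, so there are at most $1+\gamma^{-1}\ln|\mathcal C|$ epochs. Since $K=O(n^3d)$ and $1/\gamma=O(n^9d^3)$, the bound on failures follows.

A split that does not end the epoch involves no surprise, by Lemma 5. Every member of its set $\Lambda$ was either an exception in the choice of $w$ or mispredicted a letter of $w$. The run therefore removes weight at most $2n\gamma+\eta+4K\gamma\le3\eta/2$. Together with Lemma 7, this shows that
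$$\mu(A)\ge1-2\eta(n^2+1)\ge1/2$$
throughout the epoch. A run that does not fail loses weight less than $2(n+1)\gamma$, so some $h$ remains in $A'$ at the end. The final state then lies in $B_n^h=\{g\}$.

A run makes at most $2nKL$ executions, and a repair makes an expected $O((d/\gamma+n)L)$. The record has polynomial length and determines the weights, the lists and the guessed effects, so it serves as the knowledge string. Finally, a candidate that the domain obeys is never refuted. •

**Corollary 9** *Fix any scheme for naming biases by binary strings. There is one query learner that, whenever the domain obeys a bias $\Gamma$ with a name of length $\ell$, has cost polynomial in $n,L,\ell,d(\Gamma),1/\epsilon,1/\delta$.*

**Proof:** For $t=1,2,4,\dots$, run Consensus Parsing on the biases whose name length and serial dimension are at most $t$. Double $t$ when it halts. By Theorem 8, $t$ never exceeds $2\max(\ell,d(\Gamma))$. Markov's inequality converts the expected number of executions into a bound that fails with probability at most $\delta/2$. •

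For instance, a name can be a reversible circuit that recodes the state into features. The corollary then covers every domain that becomes serially decomposable after some recoding by a circuit of polynomial size. No limit is placed on the complexity of the operators themselves.

## 5 When the Utility Problem Is Unavoidable

This section proves the converse. The difficulty is that the bias is arbitrary, so a solver may be able to learn about one part of an operator by executing it somewhere else. We isolate a part of the bias about which each execution reveals little.

We use two published results. Write $\mathrm{Alt}(m)$ for the alternating group of degree $m$.

**Primitive groups** [Maróti, 2002, Theorem 1.1]. A primitive permutation group of degree $N$ has order less than $N^{1+\lfloor\log N\rfloor}$, or is one of the Mathieu groups $M_{11},M_{12},M_{23},M_{24}$, or lies between $\mathrm{Alt}(m)^t$ and $\mathrm{Sym}(m)\wr\mathrm{Sym}(t)$ acting on $t$-tuples of $k$-subsets of an $m$-set. This result rests on the classification of finite simple groups.

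Consequently, a primitive group $G$ of degree at most $2^n$ and order greater than $2^{2n^2}$ is of the last kind. From $m^t\le2^n$ we get $\log|G|\le nm+n^2$, and so $m>n$. Every nontrivial normal subgroup of $G$ contains a copy of $\mathrm{Alt}(m)$, since $\mathrm{Alt}(m)^t$ is normal and has trivial centralizer.

**Subgroups of small index** [Dixon and Mortimer, 1996, Theorem 5.2A]. Let $m\ge10$ and $1\le r\le m/2$. A subgroup of $\mathrm{Alt}(m)$ of index less than $\binom mr$ either lies between the pointwise and setwise stabilizers of a set of fewer than $r$ points, or has index $\frac12\binom m{m/2}$. In particular, if $m\ge4n$ and the index is at most $2^n$, the first alternative holds with $r=n$.

Fix integers $\tau\ge n^2$ and $\lambda\ge2$, and put $M=2\lambda\tau$. Fix a chief series of $\Gamma$. Call a factor $X/Y$ *large* if it is isomorphic to $\mathrm{Alt}(m)^c$ with $m\ge M$. The automorphism group of such a factor is $\mathrm{Sym}(m)\wr\mathrm{Sym}(c)$. Conjugation therefore makes $\Gamma$ act on $c$ *cells* of $m$ points each, with $X$ acting as $\mathrm{Alt}(m)^c$. We call the points of all the large factors *atoms*.

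For $Q\subseteq S$, let $\Gamma_{(Q)}$ be the pointwise stabilizer of $Q$. An atom of $X/Y$ is *pinned* by $Q$ if its orbit under $\Gamma_{(Q)}\cap X$ has at most $\tau$ points. Write $\mathrm{pin}(Q)$ for the set of pinned atoms, and $\mathrm{pin}(s)$ for $\mathrm{pin}(\{s\})$. This set grows with $Q$, and $\mathrm{pin}(Qa)=\mathrm{pin}(Q)a$ for $a\in\Gamma$.

**Lemma 10** *If $n|Q|<\tau$, then $|\mathrm{pin}(Q)|\le n|Q|/\log\lambda$.*

**Proof:** For each chief factor $X/Y$, let $I$ be the index in $X/Y$ of the image of $\Gamma_{(Q)}\cap X$. The product of these indices is $|\Gamma:\Gamma_{(Q)}|\le2^{n|Q|}$.

Suppose a large factor has $z$ pinned atoms, and take a tuple of $z'=\min(z,\tau)$ of them. Its orbit under $X$ has at least $(M-\tau)^{z'}\ge(\lambda\tau)^{z'}$ elements. Its orbit under $\Gamma_{(Q)}\cap X$ has at most $\tau^{z'}$. Hence $I\ge\lambda^{z'}$. Since $I<2^\tau$, we have $z'=z$. Multiplying over the large factors gives the bound. •

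The next lemma shows that atoms are the only obstacle to a serial decomposition.

**Lemma 11** *Let $H$ be the setwise stabilizer of $\mathrm{pin}(g)$ in $\Gamma$. Then $H\ge\Gamma_g$ and $d(H)\le2nM$.*

**Proof:** The first claim follows from $\mathrm{pin}(ga)=\mathrm{pin}(g)a$. Take an unrefinable chain of subgroups from $H$ to $\Gamma_g$, and let $V>U$ be consecutive in it. The group $G$ of effects for this step is the primitive group induced by $V$ on the cosets of $U$. We may assume $|G|>2^{2n^2}$, so that $G$ is of Maróti's last kind for some $m>n$. It suffices to show that $m\le M$.

Going down the chief series of $\Gamma$, we find a factor $X/Y$ such that $V\cap Y$ has trivial image in $G$ while $V\cap X$ has a nontrivial image $N$. Being normal in $G$, the group $N$ is transitive and contains $\mathrm{Alt}(m)$. For $W\le\Gamma$, write $\widetilde W=(W\cap X)Y/Y$. Then $N$ is the image of a transitive action of $\widetilde V$ in which $\widetilde U$ is a point stabilizer.

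Suppose $X/Y$ is large. The group $\widetilde{\Gamma_g}$ has index at most $2^n$ in $X/Y$, so it meets the alternating group of each cell in a subgroup $W$ of index at most $2^n$. This $W$ lies between the pointwise and setwise stabilizers of a set $\Delta$ of fewer than $n$ atoms. The rest of the cell is the only $W$-orbit in the cell with $n$ or more points. As $W$ is normal in $\widetilde{\Gamma_g}$, that group preserves $\Delta$, and hence $\Delta\subseteq\mathrm{pin}(g)$.

It follows that $\widetilde{\Gamma_g}$, and so $\widetilde U$, contains the pointwise stabilizer $E$ in $X/Y$ of this factor's atoms in $\mathrm{pin}(g)$. Since $V\le H$, the group $\widetilde V$ permutes these atoms, of which there are at most $n$ by Lemma 10. So $E$ is normal in $\widetilde V$ with index at most $n!$. A normal subgroup inside a point stabilizer of a transitive action acts trivially. Thus $|N|\le n!<m!/2$, a contradiction.

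Therefore $X/Y\cong T^c$, with $T$ simple, is not large. The simple group $\mathrm{Alt}(m)$ is a section of $T^c$, and hence of $T$. Also, $T$ has a proper subgroup of index at most $2^n$. To see this, map $X$ onto $T$ and stabilize states one at a time until the image first becomes proper. So $T$ is a primitive group of degree at most $2^n$. By Maróti's theorem, either $|T|\le2^{2n^2}$ or $T$ is alternating, necessarily of degree less than $M$. In both cases $|T|\le M!/2$, and so $m\le M$. •

**Theorem 12** *Let $0<\epsilon\le1/4$, and suppose $(\Gamma,P)$ has solvers of cost $C$ and error $\epsilon$ at radius $2n+1$. Put*
$$q=\lceil(C+1)/\epsilon\rceil,\qquad f=n(4Cq+q+1),\qquad\tau=\lceil f^2/\epsilon\rceil .$$

*(a) For each integer $\lambda\ge2$, there is a group $H$ with $\Gamma_g\le H\le\Gamma$ and $d(H)\le4n\lambda\tau$ such that at most $(f+1)^{n/\log\lambda}$ translates of $gH$ together have probability at least $1-3\epsilon$.*

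*(b) If $P$ is uniform on $g\Gamma$ and $\epsilon=1/4$, then $d(\Gamma)=O(n^3C^4)$.*

**Proof:** Define atoms using $\tau$ and $\lambda$. We claim that some set $F$ of at most $f$ atoms satisfies
$$\Pr_{s\sim P}[\mathrm{pin}(s)\subseteq F]\ge1-3\epsilon. \tag{3}$$
Suppose there is none.

*A random domain.* Take $k=2n+1$ independent uniform elements of $\Gamma$, with their inverses, as operators. Let $\nu=|g\Gamma|$, and let $\pi_s$ be the fraction of the $2^k$ subproducts that take $g$ to $s$. Of two distinct subproducts, one contains an operator that the other lacks. Conditioning on the other operators shows that the two agree on $g$ with probability $1/\nu$. Hence
$$\mathbb E\sum_{s\in g\Gamma}(\pi_s-1/\nu)^2\le2^{-k}.$$
So some $\pi_s$ vanishes with probability at most $\nu^22^{-k}\le1/2$. Otherwise every state of $g\Gamma$ is solvable in $k$ steps.

*An experiment.* Draw such a domain and a uniformly random knowledge string. Run the interpreter on $q$ independent problems from $P$, one after another, and execute each output to check it. With probability at least $2^{-C-1}$, the domain is as just described and the string is a good one for it. Thus
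$$\Pr[\text{all } q\text{ problems are solved}]\ge2^{-C-1}(1-\epsilon)^q. \tag{4}$$
We show that, given any history of the experiment, the next problem is solved with probability at most $1-2\epsilon$.

For each of the $2k$ operators $o$, let $Q_o$ be the set of states on which its value has been revealed, by an execution of $o$ or of $o^{-1}$. Thus $Q_{o^{-1}}=Q_oo$. Given the history, $o$ is uniform on a coset $\Gamma_{(Q_o)}o$.

Form a graph on the atoms, with an edge between $\alpha$ and $\alpha o$ whenever $\alpha\in\mathrm{pin}(Q_o)$. Let $F$ be the union of $\mathrm{pin}(g)$, the sets $\mathrm{pin}(s)$ for the problems presented so far, and all the sets $\mathrm{pin}(Q_o)$. The history determines $F$, and every atom outside $F$ is isolated. There are at most $2Cq$ executions in all, so Lemma 10 gives $\sum_o|\mathrm{pin}(Q_o)|\le4nCq$ and $|F|\le f$ at all times.

Consider an execution of $o$ on a state $x$. The set $Z=\mathrm{pin}(Q_o\cup\{x\})\setminus\mathrm{pin}(Q_o)$ is determined before the outcome is seen. The new edges join $\alpha$ to $\alpha o$ for $\alpha\in Z$. Call the execution a *collision* if one of these atoms $\alpha o$ lies in $F\cup Z$.

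No $\alpha\in Z$ is pinned by $Q_o$, so $\alpha o$ is uniform on more than $\tau$ atoms. As $|F\cup Z|\le f$, a collision has conditional probability at most $|Z|f/\tau$. The sizes $|Z|$ sum to at most $f$ over the experiment. So a collision occurs during the next problem with probability at most $f^2/\tau\le\epsilon$. Any other execution only attaches new leaves to the graph, and cannot connect two atoms of $F$ that were disconnected.

By our supposition, with probability more than $3\epsilon$ the next problem $s$ pins an atom $\alpha$ that was not yet in $F$. This atom is isolated and lies outside $\mathrm{pin}(g)$, and it now joins $F$. If $s$ is solved, then executing the solution carries $\mathrm{pin}(s)$ to $\mathrm{pin}(g)$ along edges of the graph. That connects $\alpha$ to $\mathrm{pin}(g)$, which requires a collision. The probability of success is therefore at most $1-3\epsilon+\epsilon$.

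All $q$ problems are thus solved with probability at most
$$(1-2\epsilon)^q\le e^{-\epsilon q}(1-\epsilon)^q<2^{-C-1}(1-\epsilon)^q.$$
This contradicts (4) and proves (3).

*Conclusion.* Take $H$ from Lemma 11. Two states of $g\Gamma$ pin the same set exactly when they lie in the same translate of $gH$. By Lemma 10, each state pins at most $n/\log\lambda$ atoms. The set $F$ has at most $(f+1)^{n/\log\lambda}$ subsets of at most that size, which proves (a).

For (b), take $\lambda=2$. If $\mathrm{pin}(g)$ contained an atom $\alpha$, then for uniform $a\in\Gamma$ the uniform problem $ga$ would pin $\alpha a$, which is uniform on at least $M$ atoms. The left side of (3) would be at most $f/M<1/4$. So $\mathrm{pin}(g)$ is empty, $H=\Gamma$, and $d(\Gamma)\le8n\tau=O(n^3C^4)$. •

The hard domains in this proof have only $O(n)$ operators, and all their problems have solutions of length $O(n)$.

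## 6 The Characterization

We can now assemble the results. Let $a(\Gamma)$ be the largest $m\ge5$ such that $\mathrm{Alt}(m)$ is a composition factor of the group induced by $\Gamma$ on $g\Gamma$. If there is no such $m$, put $a(\Gamma)=0$.

**Theorem 13** *Every bias satisfies $a(\Gamma)\le d(\Gamma)\le8n\max(a(\Gamma),n^2)$. For a sequence of biases, one for each $n$, the following are equivalent.*

1. *The serial dimension is polynomially bounded.*
2. *The degree $a(\Gamma)$ is polynomially bounded.*
3. *The domains obeying the bias are learnable at polynomial cost by queries, under every distribution and from every teacher.*
4. *They are learnable at polynomial cost from examples, under every distribution, in some hypothesis space that contains a complete solver for each of them.*
5. *There are solvers of polynomial cost and error $1/4$ at radius $2n+1$ for the uniform distribution.*

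*Moreover, if a bias has a name of length $\ell$ and has solvers of cost $C$ as in statement 5, then the learner of Corollary 9 has cost polynomial in $n,L,\ell,C,1/\epsilon,1/\delta$ on its domains.*

**Proof:** Both $a(\Gamma)$ and $d(\Gamma)$ depend only on the action on $g\Gamma$, so for the inequalities we may assume $\Gamma$ is transitive. Given a layering, let $K_i$ be the kernel of the action on all translates of $B_i$. Then $K_0=\Gamma$, $K_n=1$, and $K_{i-1}/K_i$ embeds in a direct power of $G_i$. Each composition factor is therefore a section of some $G_i$. Since $m!/2\ge2^m$ for $m\ge5$, we get $a(\Gamma)\le d(\Gamma)$.

For the upper bound, apply Lemma 11 with $\lambda=2$ and $\tau=\max(a(\Gamma),n^2)$. There are no atoms, so $H=\Gamma$.

Thus statements 1 and 2 are equivalent. Statement 1 implies 3 and 4 by Theorem 4. Each of these implies 5, because a successful learner exhibits a suitable knowledge string. Statement 5 implies 1 by Theorem 12(b). The last claim follows from Theorem 12(b) and Corollary 9. •

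For example, every solvable group is a learnable bias, whatever its action on the states.

A bias of large dimension may still be easy under a concentrated distribution, which is where Macro Caching applies. The next theorem shows that, for the purpose of avoiding exponential cost, no further method is needed.

**Theorem 14** *Suppose $(\Gamma,P)$ has solvers of cost $C$ and error $\epsilon\le1/4$ at radius $2n+1$. Then a query learner that knows $\Gamma$ and $P$, and whose solver applies one cached macro followed by Layered Parsing, reaches error $4\epsilon$ at cost*
$$2^{O\left(\sqrt{n\log(nC/\epsilon)}\right)}\cdot\mathrm{poly}(n,L,C,1/\epsilon,1/\delta).$$
*In particular, for fixed $\epsilon$ and $\delta$, if $C=2^{o(n)}$ then this cost is $2^{o(n)}\mathrm{poly}(L)$.*

**Proof:** Apply Theorem 12(a) with $\log\lambda=\lceil\sqrt{n\log(f+1)}\,\rceil$. Both $d(H)$ and the number of listed translates of $gH$ are within the stated bound. Problems outside these translates are ignored, which contributes error at most $3\epsilon$.

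The first time a problem falls in a listed translate, cache the teacher's solution. This macro maps the whole translate to the translate containing $g$, namely $gH$. From there, run Layered Parsing with a layering of $H$. Fact (∗) holds for every subgroup of $\Gamma$ that contains $\Gamma_g$, so the proof of Theorem 4(a) applies unchanged. There is at most one failure per listed translate and at most $n\,d(H)$ others. Stochastic testing brings the remaining error down to $\epsilon$. •

## 7 Discussion and Related Work

The closest earlier results are those of Tadepalli [1991] and Tadepalli and Natarajan [1996], who proved sufficient conditions for learning macro tables with opaque operators. Tadepalli also observed that queries remove any assumption about the teacher when the features are given. Khardon [1999] obtained Occam-style guarantees for learning action strategies, and Theorem 4(b) is an argument of that type. We know of no earlier converse covering all biases closed under composition. Chalasani *et al.* [1991] detect decomposability among given features, and Allen *et al.* [2021] find macros for black-box planners heuristically. Theorem 8 differs in that the features themselves are unknown.

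Macro tables are closely related to the stabilizer chains of Sims [1970], and Fiat *et al.* [1989] studied planning and learning in explicitly given permutation groups. The doubling argument in Theorem 4(a) is due to Babai and Szemerédi [1984]. Eliminating a fixed fraction of the candidates in each epoch follows the halving idea of Littlestone [1988]. The new steps are Lemmas 6 and 7, which produce evidence against many candidates at once. Large alternating groups are a familiar obstacle in isomorphism testing [Luks, 1982], and a related dichotomy for primitive groups governs quantum query speedups [Ben-David *et al.*, 2020].

Lower bounds against preprocessing go back to Yao [1990]. Guessing the knowledge string and then solving many instances in sequence is a known technique, developed systematically by Chung *et al.* [2020]. The radius bound for random operators uses the method of Erdős and Rényi [1965], and pinned atoms resemble the supports of Blass *et al.* [1999]. What Section 5 adds is a way to find such atoms inside an arbitrary group, with a proof that they account for all of its difficulty.

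Our results do not characterize running time. Layered Parsing runs in polynomial time when the features are efficiently computable, take polynomially many values, and come with a representative state for each value. In general, however, the search within $G_i$ can be hard, and Consensus Parsing sums over all candidates. A criterion for time cannot be expected to depend on the permutation group alone. Addition modulo $p-1$ and multiplication modulo a prime $p$ are the same permutation group up to the names of the states, and problem solving in the second includes the discrete logarithm problem.

We have also not treated irreversible operators or large sets of goal states. The exponents in Theorems 8 and 12 have not been optimized, and we do not know whether the loss in Theorem 14 can be made polynomial.

## 8 Conclusions

For reversible domains with opaque operators, serial decomposability, suitably generalized, is necessary as well as sufficient for distribution-independent learning at polynomial cost. Where it is absent, the utility problem cannot be avoided by any choice of knowledge representation. Where it is present, the learner does not need to be told what form it takes, since one algorithm comes within a polynomial of the best solver for every succinctly described bias. The main task that remains is to find the biases for which that algorithm's internal computation can also be made efficient.
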